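# A DAI–YUAN CONJUGATE GRADIENT METHOD WITH OPTIMAL NONCONVEX COMPLEXITY AND NO RESTARTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extended secant vector of Arazm, Babaie–Kafaki and Ghanbari, with a constant shift, is inserted in the Dai–Yuan formula. The objective function is assumed to be bounded below, with Lipschitz continuous gradient and Hessian, and need not be convex. With the shift $\sqrt\varepsilon$ and an exact or sufficiently accurate line search, a running average of the iterates is shown to reach gradient norm at most $\varepsilon$ within $O(\varepsilon^{-7/4})$ iterations, independently of the dimension. With an explicit line search, the number of function and gradient evaluations has the same order as $\varepsilon\to0$, matching the known lower bound for first-order methods. The two-term recurrence is never restarted or truncated, takes no negative curvature steps, and needs neither Lipschitz constant. A decreasing shift gives the rate $O(N^{-4/7})$ for the best of the first $N$ averages, with no accuracy prescribed in advance.

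## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be smooth and possibly nonconvex. When $n$ is large, the problem
$$\min_{x\in\mathbb R^n}f(x)$$
is often treated by a conjugate gradient (CG) method,
$$x_{k+1}=x_k+s_k,\qquad s_k=\alpha_kd_k, \tag{1.1}$$
$$d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k. \tag{1.2}$$
Here $g_k=\nabla f(x_k)$, and $\alpha_k>0$ comes from a line search. We write $f_k=f(x_k)$ and $y_k=g_{k+1}-g_k$. Two standard choices of $\beta_k$, due to Dai and Yuan ([7]) and to Dai and Liao ([6]), are
$$\beta_k^{DY}=\frac{\|g_{k+1}\|^2}{d_k^Ty_k},\qquad \beta_k^{DL}=\frac{g_{k+1}^T(y_k-ts_k)}{d_k^Ty_k}.$$

Many variants replace $y_k$ by a modified secant vector. The corrections of Zhang et al. ([21]) and Wei et al. ([17]) bring in function values, while Li and Fukushima ([11]) add a positive multiple of $s_k$, which we call a shift. Arazm, Babaie–Kafaki and Ghanbari ([1]) combined these corrections in $\beta_k^{DL}$. Under the Wolfe conditions, sufficient descent and bounded $t$, they proved $\liminf\|g_k\|=0$ without convexity. Steepest descent has this property too. The question remains whether such a CG method is provably faster on nonconvex functions.

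A natural setting for this question is the class of functions with Lipschitz continuous gradient and Hessian. There, steepest descent may need essentially $\varepsilon^{-2}$ iterations to reach gradient norm $\varepsilon$ ([3]). Carmon et al. ([2]) and Jin et al. ([10]) obtained the order $\varepsilon^{-7/4}$, up to logarithms, by adding negative curvature steps to accelerated gradient methods. Royer et al. ([16]) obtained it with a Newton–CG method, and Cutkosky et al. ([5]) by a reduction to online learning. Li and Lin ([12]) proved the bound $O(\varepsilon^{-7/4})$ for restarted momentum methods, and Marumo and Takeda ([13]) gave a restarted method that needs no problem constants. Zhou ([23]) showed that the exponent $7/4$ cannot be improved by any dimension-free deterministic first-order method (see [20] for randomized methods).

Less is known when the momentum is left alone. Okamura et al. ([14]) obtained the corresponding rate for the heavy-ball differential equation. Hermant et al. ([9]) obtained a bound in expectation for a momentum method with random parameters. For nonlinear CG, Chan–Renous-Legoubin and Royer ([4]) proved $O(\varepsilon^{-2})$ bounds by means of a restart test, and Xiong et al. ([18]) recently pointed to the lack of nonconvex theory.

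We show that the shift alone produces the optimal rate. Put the secant vector of [1], with a constant shift $C$, in the denominator of $\beta_k^{DY}$. Let $L$ and $M$ be Lipschitz constants of the gradient and the Hessian, and let $\Delta=f(x_0)-\inf f$. Under the line search conditions of Section 2, a running average of the iterates reaches gradient norm at most $\varepsilon$ within
$$O\left(\sqrt{1+\frac LC}\,\Bigl(1+\Delta\max\Bigl\{\frac C{\varepsilon^2},\frac{M^2}{C^3}\Bigr\}\Bigr)\right) \tag{1.3}$$
iterations, where the implied constant is absolute. For small $\varepsilon$, this is $O(\varepsilon^{-7/4})$ if $C=\sqrt\varepsilon$, and $O(\Delta L^{1/2}M^{1/4}\varepsilon^{-7/4})$ if $C=\sqrt{M\varepsilon}$. To our knowledge, this is the first optimal bound on this class for a method (1.1)–(1.2) that is never restarted. The method is deterministic, decreases $f$ at every iteration, and has $\beta_k>0$ as long as the gradient is nonzero.

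Section 2 defines the method and proves its descent property. Section 3 contains the complexity analysis. Section 4 counts the evaluations made by the line search, and Section 5 concludes.

## 2. A modified Dai–Yuan conjugate gradient method

Write $a^+=\max\{a,0\}$. Fix $\xi\in[0,3]$ and a nonincreasing sequence of positive shifts $C_k$. Let
$$\theta_k=2(f_k-f_{k+1})+s_k^T(g_k+g_{k+1}),$$
$$z_k=y_k+\lambda_ks_k,\qquad \lambda_k=C_k+\xi\frac{\theta_k^+}{\|s_k\|^2}. \tag{2.1}$$
For $C_k\equiv C$, this is the vector in equation (2.10) of [1], with exponent $r=0$ and vector parameter $s_k$. We use the CG parameter
$$\beta_k=\frac{\|g_{k+1}\|^2}{d_k^Tz_k}. \tag{2.2}$$
We claim no novelty for formulas of this kind. Zhang ([22]) proposed a Dai–Yuan method with the Li–Fukushima shift, and Yabe and Sakaiwa ([19]) proposed one with a function value correction.

A step is called *admissible* if it satisfies
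$$f_{k+1}\le f_k-\frac{C_k}{40}\|s_k\|^2, \tag{2.3}$$
$$-\frac{C_k}{10}\|s_k\|^2\le g_{k+1}^Ts_k\le0. \tag{2.4}$$
We also call the *exact* step admissible, by which we mean the smallest $\alpha>0$ with $\nabla f(x_k+\alpha d_k)^Td_k=0$, when it exists. Thus (2.4) holds for all admissible steps. Condition (2.3) is of the type used by Grippo and Lucidi ([8]).

If $f$ is bounded below and $d_k$ is a descent direction, any minimizer over $\alpha>0$ of $f(x_k+\alpha d_k)+C_k\alpha^2\|d_k\|^2/40$ satisfies (2.3) and (2.4). We call (1.1)–(1.2), with (2.2) and admissible steps, the EDY method.

The reported points are the averages
$$\bar x_0=x_0,\qquad \bar x_k=c_k^2\,\bar x_{k-1}+(1-c_k^2)\,x_k,\qquad c_k=\frac{\beta_{k-1}\|d_{k-1}\|}{\|d_k\|}. \tag{2.5}$$
They require one extra vector and do not affect the iteration. For linear CG, (2.5) is minimal residual smoothing ([24]). If $g_k=0$, we stop and set $\bar x_k=x_k$.

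Throughout, we use the notation
$$u_k=\|g_k\|,\quad \rho_k=\|d_k\|,\quad \ell_k=\|s_k\|,\quad p_k=\frac{d_k}{\rho_k},\quad b_k=-g_k^Tp_k,$$
$$\gamma_k=\frac{b_k}{b_k+\lambda_k\ell_k},\qquad \zeta_k=\frac{-g_{k+1}^Tp_k}{b_k+\lambda_k\ell_k},$$
with $c_0=\zeta_{-1}=0$. Thus $b_k$ is the rate of descent along the unit search direction.

THEOREM 2.1. *As long as the gradients are nonzero, the EDY method is well defined, $\beta_k>0$, and $g_k^Td_k\le-\|g_k\|^2$. Moreover, $0\le\zeta_k\le(1-\gamma_k)/10$, $0\le c_k<1$, and*
$$u_k^2\le b_k\rho_k\le\tfrac{10}9u_k^2,\qquad 0<b_k\le u_k\le\rho_k, \tag{2.6}$$
$$p_k=c_kp_{k-1}-\frac{g_k}{\rho_k},\qquad 1-c_k^2=(1+\zeta_{k-1})\frac{b_k}{\rho_k}, \tag{2.7}$$
$$c_{k+1}=\frac{b_{k+1}}{b_k+\lambda_k\ell_k}=\gamma_k\frac{b_{k+1}}{b_k}. \tag{2.8}$$

PROOF. At $k=0$ we have $b_0=u_0=\rho_0$, so (2.6) and (2.7) hold. Suppose that $b_k>0$. By (2.4), $0\le-g_{k+1}^Tp_k\le\lambda_k\ell_k/10$, which is the bound on $\zeta_k$. Hence
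$$p_k^Tz_k=(1-\zeta_k)(b_k+\lambda_k\ell_k)>0.$$
Since $\beta_k\rho_k=u_{k+1}^2/p_k^Tz_k$, equation (1.2) gives
$$b_{k+1}\rho_{k+1}=-g_{k+1}^Td_{k+1}=\frac{u_{k+1}^2}{1-\zeta_k}=\beta_k\rho_k(b_k+\lambda_k\ell_k).$$
This proves the descent property and (2.8). With the Cauchy–Schwarz inequality it also proves (2.6) at $k+1$. The first identity in (2.7) is (1.2) divided by $\rho_k$. It implies
$$c_k^2=\Bigl\|p_k+\frac{g_k}{\rho_k}\Bigr\|^2=1-\frac{2b_k}{\rho_k}+\frac{u_k^2}{\rho_k^2},$$
and the second identity follows from $u_k^2=(1-\zeta_{k-1})b_k\rho_k$. □

## 3. Global convergence and complexity

Two assumptions are in force from now on.

Assumption A1: The gap $\Delta=f(x_0)-\inf f$ is finite.

Assumption A2: The function $f$ is twice differentiable, and there are $L,M>0$ such that, for all $x,y\in\mathbb R^n$,
$$\|\nabla^2f(x)\|\le L,\qquad \|\nabla^2f(x)-\nabla^2f(y)\|\le M\|x-y\|.$$

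Under A2, the error bound for the trapezoidal rule reads
$$\Bigl|f(x+s)-f(x)-\tfrac12\bigl(\nabla f(x)+\nabla f(x+s)\bigr)^Ts\Bigr|\le\frac M{12}\|s\|^3. \tag{3.1}$$
In particular, $|\theta_k|\le M\ell_k^3/6$.

Our first lemma shows that $\bar x_k$ is nearly stationary whenever $b_k$ is small. As in [12, 13, 14], we compare the gradient at an average with an average of gradients. Here the shift keeps the averaged points close together, which is the task of the restarts in [12, 13].

LEMMA 3.1. *Under Assumption A2, the EDY method satisfies*
$$\|\nabla f(\bar x_k)\|\le2.1\,b_k+\frac{Mb_k^2}{2C_k^2}.$$
*In particular, $b_k\le C_k^2/M$ implies $\|\nabla f(\bar x_k)\|\le3C_k^2/M$.*

PROOF. By (2.5), $\bar x_k=\sum_{j\le k}w_{kj}x_j$ is a convex combination. Put
$$\bar g_k=\sum_{j\le k}w_{kj}g_j,\qquad R_k=\Bigl(\sum_{j\le k}w_{kj}\|x_j-x_k\|^2\Bigr)^{1/2}.$$
Expand each $g_j$ about $\bar x_k$. The linear terms cancel, so
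$$\|\nabla f(\bar x_k)-\bar g_k\|\le\frac M2\sum_{j\le k}w_{kj}\|x_j-\bar x_k\|^2\le\frac M2R_k^2.$$

We have $R_0=0$. If $R_k\le b_k/C_k$, then Minkowski's inequality and (2.8) give
$$R_{k+1}\le c_{k+1}(R_k+\ell_k)\le b_{k+1}\frac{b_k/C_k+\ell_k}{b_k+C_k\ell_k}\le\frac{b_{k+1}}{C_{k+1}}.$$
Thus $R_k\le b_k/C_k$ for all $k$.

Next, let $r_k=\bar g_k/b_k+p_k$, so that $r_0=0$. The averages $\bar g_k$ obey the same recursion as in (2.5). Using (2.7) and (2.8), we obtain
$$r_{k+1}=c_{k+1}\bigl(\gamma_kr_k+(1-\gamma_k)p_k\bigr)+\zeta_k\frac{g_{k+1}}{\rho_{k+1}}.$$
Hence $\|r_{k+1}\|\le\gamma_k\|r_k\|+1.1(1-\gamma_k)$. It follows that $\|r_k\|\le1.1$, and so $\|\bar g_k\|\le2.1\,b_k$. □

It remains to bound how long $b_k$ can stay large. For $C>0$, replace $f$ by $x\mapsto M^2C^{-3}f(Cx/M)$ and divide the shifts by $C$. This maps an EDY run to an EDY run. It multiplies $b_k$ by $M/C^2$, and the constants in A1 and A2 may be taken as
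$$M\to1,\qquad L\to1+L/C,\qquad \Delta\to\Delta M^2/C^3. \tag{3.2}$$
Until the end of Lemma 3.6, we therefore consider a range of iterations $k_0\le k\le k_1$ on which
$$M=1,\qquad L\ge1,\qquad 1\le C_k\le2,\qquad b_k\ge B\ge1. \tag{3.3}$$
Here $1\le\lambda_k\le2+\ell_k/2$. We write $a\lesssim a'$ if $a$ is at most an absolute constant times $a'$, and we put
$$\Delta_k=f_k-f_{k+1},\qquad E_k=\sqrt L\,\Bigl(\Delta_k+\frac1{\rho_k}\Bigr).$$
The iterations will be counted against the sum of the $E_k$.

LEMMA 3.2. *Under (3.3),*
$$b_k\min\{\ell_k,1\}\le9\Delta_k, \tag{3.4}$$
$$\sum_{k=k_0}^{k_1}E_k\lesssim\sqrt L\,(1+\Delta). \tag{3.5}$$

PROOF. By (3.1) and (2.4), $b_k\ell_k\le2\Delta_k+\ell_k^3/6$. Dividing by $\max\{\ell_k,1\}$ gives
$$b_k\min\{\ell_k,1\}\le2\Delta_k+\ell_k^2/6,$$
so (2.3) implies (3.4). For an exact step, $f$ decreases along the whole step. Applying (3.1) to its initial part of length $a=\min\{\ell_k,1\}$ gives $\Delta_k\ge ab_k/2-a^3/12\ge5ab_k/12$, and (3.4) holds again.

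For $k>k_0$, equations (2.7) and (2.8) give
$$\frac1{b_k}-\frac{\gamma_{k-1}}{b_{k-1}}=\frac{1-c_k}{b_k}\ge\frac{1-c_k^2}{2b_k}\ge\frac1{2\rho_k}.$$
Also $1-\gamma_k\le\min\{1,\lambda_k\ell_k\}\le\frac52\min\{\ell_k,1\}\lesssim\Delta_k$. Summing, and using $\rho_k\ge b_k\ge1$, we get
$$\sum_{k=k_0}^{k_1}\frac1{\rho_k}\le3+2\sum_{k=k_0}^{k_1-1}(1-\gamma_k)\lesssim1+\Delta.$$
This proves (3.5). □

The obstacle to a good bound is a long sequence of tiny steps with nearly equal gradients. Powell ([15]) described this behavior for the Fletcher–Reeves method, and he used the product $g_k^Tg_{k+1}$ as a restart test. We show that the shift removes a large positive value of this product without a restart. Define
$$Z_k=\frac{g_k^Tg_{k+1}}{\ell_k},\qquad V_k=-\frac{g_k^Ty_k}{u_k\ell_k},\qquad W_k=-\frac{g_{k+1}^Ty_k}{u_{k+1}\ell_k},\qquad \Psi_k=\sqrt{Z_k^+},$$
where $W_k$ is needed only for $k<k_1$. Then $|V_k|,|W_k|\le L$, and
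$$\frac{u_k^2}{\ell_k}=Z_k+u_kV_k,\qquad \frac{u_{k+1}^2}{\ell_k}=Z_k-u_{k+1}W_k. \tag{3.6}$$
The Cauchy–Schwarz inequality gives
$$W_k\le\frac{u_k-u_{k+1}}{\ell_k}\le V_k. \tag{3.7}$$
If $k_0=0$, we adjoin the index $-1$ to the range, with $\ell_{-1}=Z_{-1}=W_{-1}=\Psi_{-1}=0$.

LEMMA 3.3. *Assume (3.3). Let $k-1$ and $k$ belong to the range, and put $\eta_k=(\ell_{k-1}+\ell_k)/2$. Then*
$$Z_k\le c_kZ_{k-1}+\bigl(c_k\eta_k-\tfrac45\bigr)\rho_k+2b_k, \tag{3.8}$$
$$V_k\le c_k(W_{k-1}+\eta_k)+\frac{Lb_k}{u_k}. \tag{3.9}$$

PROOF. For $k=0$ we have $Z_0\le\rho_0/5$ by (2.4), and $V_0\le L$. Since $b_0=u_0=\rho_0$, both claims hold.

For $k\ge1$, let $H_k=\int_0^1\nabla^2f(x_k+\tau s_k)\,d\tau$. Then
$$H_kp_k=y_k/\ell_k,\qquad \|H_k\|\le L,\qquad \|H_k-H_{k-1}\|\le\eta_k.$$
Insert $g_k=\rho_k(c_kp_{k-1}-p_k)$ in $Z_k=u_k^2/\ell_k+g_k^TH_kp_k$. This gives
$$Z_k=\frac{u_k^2-b_k\rho_k}{\ell_k}-\rho_k\frac{g_{k+1}^Tp_k}{\ell_k}+\rho_kc_k\,p_k^TH_kp_{k-1}.$$
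The first term is nonpositive by (2.6), and the second is at most $\rho_k/5$ by (2.4). By (2.7) and (2.8),
$$p_k^TH_{k-1}p_{k-1}=\frac{c_kb_{k-1}-b_k}{\ell_{k-1}}+\frac{Z_{k-1}}{\rho_k}=-c_k\lambda_{k-1}+\frac{Z_{k-1}}{\rho_k}.$$
Since $\lambda_{k-1}\ge1$, we conclude that
$$Z_k\le c_kZ_{k-1}+\bigl(c_k\eta_k-c_k^2+\tfrac15\bigr)\rho_k.$$
Now (3.8) follows from $(1-c_k^2)\rho_k\le2b_k$. Finally,
$$V_k=-c_k\frac{g_k^TH_kp_{k-1}}{u_k}+\frac{g_k^TH_kg_k}{u_k\rho_k}\le c_k(W_{k-1}+\eta_k)+\frac{Lu_k}{\rho_k},$$
and $u_k/\rho_k\le b_k/u_k$ by (2.6). □

Call an index $k$ *long* if $\ell_k\ge1/4$, and *short* if $\ell_k<1/100$. An index may be neither. We first treat the iterations away from long indices.

LEMMA 3.4. *In the setting of Lemma 3.3, suppose that neither $k-1$ nor $k$ is long. Then*
$$\Psi_k-\Psi_{k-1}+\tfrac13\sqrt B\lesssim E_k.$$

PROOF. Since $\eta_k\le1/4$, inequality (3.8) gives
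$$Z_k\le c_kZ_{k-1}-\tfrac12\rho_k+2b_k. \tag{3.10}$$

Suppose first that $\rho_k\le16L\ell_k$. By (3.4),
$$E_k\ge2\sqrt{L\Delta_k/\rho_k}\ge\tfrac16\sqrt{b_k}.$$
By (3.10), $\Psi_k\le\Psi_{k-1}+\sqrt{2b_k}$, and the claim follows.

Now suppose that $\rho_k>16L\ell_k$. From (3.6) and (3.9) we have $u_kV_k\le c_kZ_{k-1}+\rho_k/4+Lb_k$. Adding (3.10) and using (2.6), we get
$$14Lb_k\le\frac{u_k^2}{\ell_k}\le2c_kZ_{k-1}+3Lb_k.$$
Hence $Z_{k-1}\ge5b_k$. Condition (2.4) gives $b_k\le(L+\frac15)\ell_k\le\rho_k/8$, and (2.7) gives $c_k\le1-b_k/(2\rho_k)$. Therefore (3.10) yields
$$Z_k\le Z_{k-1}-\frac{Z_{k-1}b_k}{2\rho_k}-\frac{\rho_k}4\le Z_{k-1}-\sqrt{\frac{Z_{k-1}b_k}2}\le\Bigl(\Psi_{k-1}-\frac{\sqrt{b_k}}3\Bigr)^2.$$
Thus $\Psi_k\le\Psi_{k-1}-\sqrt B/3$. □

A long step can increase $\Psi_k$. The next lemma shows that any increase still present at the next short index is matched by a decrease of $f$.

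LEMMA 3.5. *Assume (3.3). Let $i<j$ be short indices of the range with no short index between them. Then*
$$\Psi_j-\Psi_i+\tfrac13(j-i)\sqrt B\lesssim\sum_{k=i+1}^jE_k.$$

PROOF. If there is no long index between $i$ and $j$, we sum the inequalities of Lemma 3.4. Otherwise, let $m$ be the last long index between them, and put
$$U=u_{m+1},\qquad S_k=\sum_{l=i+1}^kb_l,\qquad S=S_{j-1}.$$
Then $U\ge1$, $S\ge1$ and $(j-i)\sqrt B\le2S$. By (3.4), $S\le900\sum_{i<k<j}\Delta_k$. Since $\sqrt{\Delta_j}\le S+\Delta_j$, it suffices to prove
$$Z_j-Z_i^+\lesssim L(S^2+\Delta_j). \tag{3.11}$$

We begin with two estimates. Inequality (3.10) holds for $m+2\le k\le j$, and it implies
$$Z_k^+\le(Z_{k-1}^+-\rho_k/2)^++2b_k.$$
If $j\ge m+2$, then (2.8) gives $b_j\le b_{j-1}+\lambda_{j-1}\ell_{j-1}\le2b_{j-1}$. So $\sum_{k=m+2}^jb_k\le3S$, and iteration yields
$$Z_j\le\Bigl(Z_{m+1}-\frac12\sum_{k=m+2}^j\rho_k\Bigr)^++6S. \tag{3.12}$$
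This is also true when $j=m+1$.

Next, (2.8) gives $c_{k+1}\ell_k\le b_{k+1}$ on the range. Since $\eta_{m+1}\le\ell_m$, we have $c_{m+1}\eta_{m+1}\rho_{m+1}\le\frac{10}9U^2$. Also $b_{m+1}\le U\le U^2$. Hence (3.8) implies
$$Z_{m+1}\le c_{m+1}Z_m+4U^2. \tag{3.13}$$

*Case 1: $W_k>0$ for all $i\le k\le m$.* By (3.7), $u_{i+1}\ge u_m\ge U$. By (3.6), $u_{i+1}^2\le\ell_iZ_i\le Z_i/100$. Since $Z_m\le4u_mU$, inequality (3.13) gives $Z_{m+1}\le8u_{i+1}^2\le Z_i$. Then (3.12) implies (3.11).

*Case 2: $W_k\le0$ for some $i\le k\le m$.* Let $i'$ be the last such index. By (3.7), $u_k\ge U$ for $i'<k\le m+1$. Let $j'\in[m+1,j]$ be the largest index such that
$$u_k\ge U/2\qquad\text{for all } i'<k\le j'.$$

Put $Q_k=c_k(W_{k-1}+\ell_{k-1}/2)$. By (3.9),
$$V_k\le Q_k+\frac{\ell_k}2+\frac{Lb_k}{u_k}. \tag{3.14}$$
Using $W_{i'}\le0$, $W_k\le V_k$ and $c_{k+1}\ell_k\le b_{k+1}$, we find
$$Q_{i'+1}\le b_{i'+1},\qquad Q_{k+1}\le Q_k^++b_{k+1}+\frac{Lb_k}{u_k}.$$
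Consequently,
$$Q_k\le S_k+\frac{2LS_{k-1}}U\qquad(i'<k\le j'). \tag{3.15}$$
Now $c_{m+1}W_m\le\min\{L,Q_{m+1}\}$, $S_{m+1}\le S+U$ and $\min\{L,S\}\le\sqrt{LS}$. Therefore
$$c_{m+1}W_m\le U+\sqrt{LS}+2LS/U.$$
By (3.6), $Z_m\le4U^2+UW_m$. Substituting in (3.13) and then in (3.12) gives
$$Z_{m+1}\le10U^2+3LS,\qquad Z_j\le10U^2+9LS.$$
If $U^2\le LS$, this proves (3.11). So assume $U^2>LS$. Then
$$Z_{m+1}\le13U^2,\qquad Z_j\le19U^2. \tag{3.16}$$
For $m+1\le k\le j'$ we have $\ell_k<1/4$. Combining (3.14) and (3.15) with $V_k\le L$, we obtain for these $k$
$$V_k\le4\sqrt{LS}\quad\text{if }k<j,\qquad V_k\le4\sqrt{LS}+u_j+\frac{Lb_j}{u_j}\quad\text{if }k=j. \tag{3.17}$$

*Case 2a: $j'=j$.* Here $\sqrt{LS}<U\le2u_j$. By (3.6), (3.16) and (3.17),
$$\frac{u_j^2}{\ell_j}=Z_j+u_jV_j\le85u_j^2+Lb_j.$$
Since $\ell_j<1/100$, it follows that $u_j^2\le7Lb_j\ell_j\le63L\Delta_j$. Hence $Z_j\le76u_j^2\lesssim L\Delta_j$.

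*Case 2b: $j'<j$.* Here $u_{j'+1}<U/2$, so (3.7) and (3.17) give
$$\frac U2\le\sum_{k=m+1}^{j'}\ell_kV_k\le(j'-m)\sqrt{LS}.$$
Let $T=\sum_{k=m+1}^{j'}1/b_k$. By the Cauchy–Schwarz inequality, $(j'-m)^2\le ST$, and so $U^2\le4LS^2T$. If $T\le105$, then (3.16) gives $Z_j\lesssim LS^2$. If $T>105$, we use $\rho_k\ge u_k^2/b_k$ to get
$$\frac12\sum_{k=m+2}^{j'}\rho_k\ge\frac{U^2}8(T-1)\ge13U^2\ge Z_{m+1}.$$
Then (3.12) gives $Z_j\le6S$. Thus (3.11) holds in every case. □

LEMMA 3.6. *Under (3.3),*
$$(k_1-k_0)\sqrt B\lesssim\sqrt L\,(1+\Delta)+L\sqrt\Delta.$$
*If $k_0=0$, the last term may be omitted.*

PROOF. By (3.4), at most $900\Delta/B$ indices are not short. This settles the case in which there is no short index. Otherwise, let $i$ and $j$ be the first and last short indices, so that $k_1-k_0\le j-i+900\Delta/B$. Summing Lemma 3.5 and using (3.5), we get
$$(j-i)\sqrt B\lesssim\Psi_i+\sqrt L\,(1+\Delta).$$
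If $k_0=0$, then $i=-1$ and $\Psi_i=0$. If $k_0>0$, we use $1\le b_i\le2L\ell_i$, which follows from (2.4), and the standard bound $u_i^2\le2L\Delta$. By (3.6),
$$Z_i\le2Lu_i^2+Lu_i\le3Lu_i^2\le6L^2\Delta.$$
Hence $\Psi_i\lesssim L\sqrt\Delta$. □

We now return to the original units and prove the main result.

THEOREM 3.7. *There is an absolute constant $K$ with the following property. Under Assumptions A1 and A2, for every $C>0$ and $\varepsilon>0$, every run of the EDY method with $C_k\equiv C$ satisfies $\|\nabla f(\bar x_k)\|\le\varepsilon$ for some*
$$k\le K\sqrt{1+\frac LC}\,\Bigl(1+\Delta\max\Bigl\{\frac C{\varepsilon^2},\frac{M^2}{C^3}\Bigr\}\Bigr).$$

PROOF. The number $\hat M=\max\{M,3C^2/\varepsilon\}$ is also a Lipschitz constant of the Hessian. Suppose that $\|\nabla f(\bar x_k)\|>\varepsilon$ for $0\le k\le N$. By Lemma 3.1, applied with $\hat M$, we have $b_k>C^2/\hat M$ for these $k$. After the scaling (3.2) with $\hat M$, condition (3.3) holds with $k_0=0$, $k_1=N$ and $B=1$. Lemma 3.6 gives
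$$N\lesssim\sqrt{1+L/C}\,\bigl(1+\Delta\hat M^2/C^3\bigr).$$
Since $\hat M^2/C^3=\max\{M^2/C^3,9C/\varepsilon^2\}$, the theorem follows. □

REMARK 3.8. The choice $C=\sqrt\varepsilon$ uses no information about $f$ and gives $O(\varepsilon^{-7/4})$ iterations as $\varepsilon\to0$. If $M$ is known and $\varepsilon\le\min\{L^2/M,(\Delta^2M)^{1/3}\}$, the choice $C=\sqrt{M\varepsilon}$ gives at most $3K\Delta L^{1/2}M^{1/4}\varepsilon^{-7/4}$ iterations.

The accuracy need not be chosen in advance.

THEOREM 3.9. *Let Assumptions A1 and A2 hold, and let $C_k=C(k+1)^{-2/7}$ with any $C>0$. Unless it stops at a stationary point, the EDY method satisfies*
$$\min_{k\le N}\|\nabla f(\bar x_k)\|\le K'N^{-4/7}\qquad(N\ge2),$$
*where $K'$ depends only on $C$, $L$, $M$ and $\Delta$.*

PROOF. For $\lceil N/2\rceil\le k\le N$ we have $C_N\le C_k\le2C_N$. Let $B$ be the minimum of $Mb_k/C_N^2$ over this range. If $B\ge1$, apply (3.2) with $C_N$ in place of $C$. The scaled values of $L$ and $\Delta$ are $O(N^{2/7})$ and $O(N^{6/7})$, so Lemma 3.6 gives $\lfloor N/2\rfloor\sqrt B=O(N)$. Hence $B=O(1)$ in either case. At an index attaining the minimum, Lemma 3.1 gives
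$$\|\nabla f(\bar x_k)\|\le\bigl(2.1B+\tfrac12B^2\bigr)\frac{C_N^2}M=O(N^{-4/7}).\qquad\square$$

## 4. Cost of the line search

The lower bound of [23] counts evaluations, so a comparison with it must include the line search. Let $C_k\equiv C$, and at iteration $k$ put
$$\psi(\ell)=f(x_k+\ell p_k)-f_k+\frac C{40}\ell^2.$$
Conditions (2.3) and (2.4) are equivalent to $\psi(\ell)\le0$ and $|\psi'(\ell)|\le C\ell/20$. Call a length $\ell>0$ with these properties *acceptable*. Given a probe length $h>0$, we search as follows.

1. Compute $q=(\psi'(h)+b_k)/h$. If $q>0$ and the secant step $b_k/q$ is acceptable, return it.
2. Otherwise, start from $[a,a']=[0,\infty]$. Try $h,2h,4h,\dots$ while $a'=\infty$, and the midpoint of $[a,a']$ afterwards. Return the first acceptable trial. An unacceptable trial $\ell$ replaces $a$ if $\psi(\ell)\le0$ and $\psi'(\ell)<0$, and replaces $a'$ otherwise.

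Before each line search we evaluate $\nabla f(\bar x_k)$, and we stop if its norm is at most $\varepsilon$.

THEOREM 4.1. *Let Assumptions A1 and A2 hold, and put*
$$\hat M=\max\{M,3C^2/\varepsilon\},\qquad \Lambda=1+L/C,\qquad D=\Delta\hat M^2/C^3.$$
*If $h\le C/(20\hat M)$, the EDY method with this line search stops after a number of function and gradient evaluations that is at most an absolute constant times*
$$\sqrt\Lambda\,(1+D)+D\log\frac{\Lambda(2+D)C}{\hat Mh}.$$
*In particular, for $C=\sqrt\varepsilon$, $h=\varepsilon$ and $\varepsilon\le(20\max\{M,3\})^{-2}$, this number is $O(\varepsilon^{-7/4})$, with a constant depending only on $L$, $M$ and $\Delta$.*

PROOF. Scale as in the proof of Theorem 3.7. Then $C=M=1$, $L=\Lambda$, $\Delta=D$ and $h\le1/20$. Moreover, $b_k\ge1$ in every line search that is performed.

We claim that Step 1 succeeds whenever some $\ell\le1/40$ is acceptable. The function
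$$q(v)=\frac{\psi'(v)+b_k}v=\int_0^1\psi''(\tau v)\,d\tau$$
is Lipschitz continuous with constant $1/2$. Hence
$$q(h)\ge\frac{b_k}\ell-\frac1{20}-\frac1{40}\ge\frac{b_k}{2\ell}.$$
So $\hat\ell=b_k/q(h)$ lies in $(0,1/20]$, and
$$|\psi'(\hat\ell)|=\hat\ell\,|q(\hat\ell)-q(h)|\le\hat\ell/40.$$
The bound (3.1), applied to $\psi$, gives
$$\psi(\hat\ell)\le\tfrac12\hat\ell\,(-b_k+\hat\ell/40)+\hat\ell^3/12<0.$$
This proves the claim.

Consequently, if Step 2 is entered, every acceptable length exceeds $1/40$. Since $\psi(\ell)>0$ for $\ell>\sqrt{40D}$, doubling ends with $a'\le\max\{h,2\sqrt{40D}\}$, unless it has already found an acceptable length.

During bisection we have $\psi(a)\le0$ and $\psi'(a)<0$, and either $\psi(a')>0$ or $\psi'(a')>0$. A minimizer of $\psi$ on $[a,a']$ is therefore interior and acceptable, and so it exceeds $1/40$. Suppose that $a'-a\le1/(1600(\Lambda+1))$. Then $a\ge1/80$, and $|\psi''|\le\Lambda+1$ gives $|\psi'(a)|\le1/1600\le a/20$. Thus $a$ would already have been returned. It follows that Step 2 ends after $O(\log(\Lambda(2+D)/h))$ trials.

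By (3.4), an iteration that uses Step 2 has $\Delta_k\ge1/360$, so there are at most $360D$ such iterations. Apart from Step 2, each iteration evaluates $f$ and $\nabla f$ at no more than three points. Theorem 3.7 now gives the general bound. For $C=\sqrt\varepsilon$ and $h=\varepsilon$, its two terms are $O(\varepsilon^{-7/4})$ and $O(\varepsilon^{-3/2}\log(1/\varepsilon))$. □

## 5. Conclusions

The shift in the extended secant equation was introduced to secure convergence without convexity. In the Dai–Yuan formula it also accelerates. For functions that are bounded below and have Lipschitz continuous gradient and Hessian, a shift of order $\sqrt\varepsilon$ gives the optimal dimension-free order $\varepsilon^{-7/4}$, both in iterations and, with the line search of Section 4, in evaluations. No restart is needed, because the shift keeps the averaged iterates close together (Lemma 3.1) and drives down any positive correlation between successive gradients (Lemmas 3.4 and 3.5).

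The bounds concern the averages (2.5), and they use the accuracy condition (2.4). We have not proved them for the iterates themselves, for arbitrary Wolfe steps, for shifts $C\|g_k\|^r$ with $r>0$, or for the Dai–Liao numerator used in [1]. No numerical experiments were performed.
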